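# The Complexity of Optimistic Budgeted Uncertainty: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guillaume, Kasperski and Zieliński showed that linear programming under optimistic budgeted uncertainty is strongly NP-hard and not at all approximable. In this paper the complexity is determined as a function of the budgets. The problem reduces to $N$ linear programs, where $N$ counts the column-sum vectors of the 0-1 matrices whose row sums are the budgets. Suppose that deterministic constraints may be added and that the budgets follow any regular (roughly, computable, growing and not too sparse) sequence. Then, under the Exponential Time Hypothesis, time $N^{\Omega(1)}$ is necessary for any approximation. Under the strong hypothesis the exponent 1 is optimal in three regimes, which include unit budgets with a sublinear or superlinear number of uncertain constraints. We also find the exact approximation threshold for nonnegative data with bounded relative budgets and deviations, and settle the complexity of the continuous knapsack case.

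**Keywords:** Robustness · Budgeted uncertainty · Computational complexity

## 1 Introduction

We study the following problem, introduced by Guillaume, Kasperski and Zieliński [8]:

$$\begin{aligned}
\max\ & \mathbf c^T\mathbf x\\
\text{s.t. }& \sum_{j\in[n]}(\hat a_{ij}+\delta_{ij}\Delta_{ij})x_j\le b_i && i\in[m],\\
& \sum_{j\in[n]}\delta_{ij}=\Gamma_i && i\in[m],\\
& \boldsymbol\delta\in\{0,1\}^{m\times n},\quad \mathbf x\in\mathbb X\subseteq\mathbb R^n_+.
\end{aligned}\tag{1}$$

Here $[n]=\{1,\dots,n\}$, the $\hat a_{ij}$ are nominal coefficients, the $\Delta_{ij}\ge0$ are deviations, and $\Gamma_i\in\{0,\dots,n\}$ are budgets. All data are rational. We write $|I|$ for the input size, and logarithms are binary.

In the model of Bertsimas and Sim [3], an adversary chooses the deviating coefficients, and a linear program remains a linear program. In (1) they are chosen in favor of the solution, so the constraints become reverse convex (see [10]). The main theorem of [8] states that (1) is strongly NP-hard and not at all approximable for $\mathbb X=[0,1]^n$ and $\Gamma_i\in\{0,1\}$. The case of a single constraint is left open there. We know of no later improvement of this theorem. It does not say which budgets cause the hardness, or whether one can beat the enumeration of all $\prod_i\binom n{\Gamma_i}$ matrices $\boldsymbol\delta$.

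In this paper we answer both questions. Theorem 1 shows that one matrix $\boldsymbol\delta$ for each column-sum vector is enough. Theorem 2, our main result, gives a conditional lower bound for every regular sequence of budgets. It matches Theorem 1 up to a constant factor in the exponent, and exactly in three regimes. It implies the theorem of [8], and also gives the same conclusion with only one uncertain constraint. Theorems 3 and 4 treat nonnegative data and the continuous knapsack problem.

Several ingredients are known. For unit budgets, the geometric fact behind Theorem 1 is that the maximal cells of a tropical hyperplane arrangement are determined by their coarse types [4, 5]; see [13] for related results on Minkowski sums. Forcing integrality by a concave function goes back to [14]. Grouping Boolean variables into blocks is a standard device (see [12]). Lemma 5 uses the strict convexity of a sum of squares, in the spirit of Behrend [2].

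## 2 The Concept of a Budget Profile

Let $S_p(\cdot)$ be the sum of the $p$ smallest of its arguments. After eliminating $\boldsymbol\delta$, constraint $i$ reads

$$\hat{\mathbf a}_i^T\mathbf x+S_{\Gamma_i}(\Delta_{ij}x_j:j\in[n])\le b_i.\tag{2}$$

It is linear if $\Gamma_i\in\{0,n\}$. Otherwise we call it *active*. Let the active constraints be the first $r\ge1$ ones. The *profile* of the instance is $\pi=(n;\Gamma_1,\dots,\Gamma_r)$. It does not restrict the number of linear constraints. Put

$$g_i=\min\{\Gamma_i,n-\Gamma_i\},\qquad G=\sum_{i\in[r]}g_i,\qquad B=\binom{n+G}{G}.$$

A *selector* is a matrix in $\{0,1\}^{r\times n}$ with row sums $\Gamma_1,\dots,\Gamma_r$. Let $N$ be the number of distinct column-sum vectors of selectors. Thus $N=\binom{n+r-1}{r}$ if $\Gamma_1=\dots=\Gamma_r=1$, and $N=\binom n{\Gamma_1}$ if $r=1$.

**Lemma 1.** $N\le 2^{\min\{n,G\}}B\le B^2$.

*Proof.* Subtract the all-ones vector from each row of a selector with $\Gamma_i>n/2$. This translates the column-sum vector by a fixed vector, and the result has $\ell_1$-norm at most $G$. There are $B$ choices for the absolute values of its entries, and at most $2^{\min\{n,G\}}$ choices of signs. Finally, $B\ge2^{\min\{n,G\}}$. $\square$

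The hardness proof in [8] gives each uncertain constraint only two variables $\delta_{ij}$. In (1) there are $n$ of them, and a unit budget can be spent at no cost on any $j$ with $\Delta_{ij}x_j=0$. That proof therefore concerns a variant in which the budget is confined to designated coefficients. Our reductions apply to (1) as written.

## 3 Solving the Problem

**Theorem 1.** *In time $N\cdot\mathrm{poly}(|I|)$ one can list $N$ selectors with the following property: a vector $\mathbf x\ge\mathbf 0$ satisfies all active constraints (2) if and only if it satisfies them with $\boldsymbol\delta$ fixed to one of the listed selectors. Hence, if $\mathbb X$ is a polytope given by linear inequalities, then (1) can be solved in time $N\cdot\mathrm{poly}(|I|)$.*

*Proof.* Scale the constraints so that the deviations are integers. Let $\Pi$ be the product of all nonzero deviations, and let $\epsilon_0=1/(2\Pi)$. For $0<\epsilon\le\epsilon_0$, obtain $\Delta^\epsilon$ from $\Delta$ by replacing each zero with $\epsilon$. Define

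$$W_\epsilon(\boldsymbol\delta)=\prod_{(i,j):\,\delta_{ij}=1}\Delta^\epsilon_{ij}.$$

This number has the form $\epsilon^zP$ with $1\le P\le\Pi$, so the ordering of the selectors by $W_\epsilon$ does not depend on $\epsilon$. For each column-sum vector $\mathbf d$, we list a selector $\boldsymbol\delta^{\mathbf d}$ that minimizes $W_\epsilon$ among those with column sums $\mathbf d$.

Fix $\mathbf x\ge\mathbf 0$ and put $\omega_{ij}=\Delta^\epsilon_{ij}(x_j+\epsilon)>0$. Let $\boldsymbol\delta^*$ select $\Gamma_i$ smallest entries in each row $i$ of $\omega$, and let $\mathbf d$ be its column-sum vector. Then

$$\prod_{\delta^{\mathbf d}_{ij}=1}\omega_{ij}
=W_\epsilon(\boldsymbol\delta^{\mathbf d})\prod_j(x_j+\epsilon)^{d_j}
\le W_\epsilon(\boldsymbol\delta^*)\prod_j(x_j+\epsilon)^{d_j}
=\prod_{\delta^*_{ij}=1}\omega_{ij}.$$

In each row, $\boldsymbol\delta^*$ attains the least possible product. So $\boldsymbol\delta^{\mathbf d}$ attains it as well, which means that it selects $\Gamma_i$ smallest entries in every row.

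The same $\mathbf d$ occurs along some sequence $\epsilon\to0$. By continuity,

$$\sum_j\delta^{\mathbf d}_{ij}\Delta_{ij}x_j=S_{\Gamma_i}(\Delta_{ij}x_j:j\in[n])\qquad\text{for all }i\in[r].$$

This proves the "only if" part. The "if" part is immediate.

To enumerate the vectors $\mathbf d$ with polynomial delay, fix $d_1,d_2,\dots$ in turn and test extendability by a feasible-flow computation. Finding $\boldsymbol\delta^{\mathbf d}$ is a transportation problem with unit capacities and costs $\log\Delta_{ij}^{\epsilon_0}$. The successive shortest path method, with the Bellman–Ford algorithm, needs at most $rn$ augmentations and only compares costs of paths. These comparisons can be made exactly, on products of rationals of polynomial size. $\square$

In particular, (1) is polynomially solvable over a polytope whenever $\min\{n,G\}$ is bounded.

## 4 Illustrative Example

Let $n=r=2$ and $\Gamma_1=\Gamma_2=1$, with deviation vectors $(1,2)$ and $(2,1)$. Two selectors have column sums $(1,1)$. The diagonal one has product 1 and the other has product 4, so the latter is discarded. Indeed, it is the best choice in both rows only if $2x_2\le x_1$ and $2x_1\le x_2$, that is, only at $\mathbf x=\mathbf 0$.

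For $n$ constraints with unit budgets, Theorem 1 replaces $n^n$ linear programs by fewer than $4^n$.

## 5 Uncertain Constraint Coefficients

The Exponential Time Hypothesis (ETH) asserts that, for some $\epsilon>0$, 3-SAT with $\nu$ variables has no $O(2^{\epsilon\nu})$-time algorithm. Its strong form (SETH) asserts that for every $\epsilon>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\epsilon)\nu})$-time algorithm [11].

A sequence of profiles $\pi_1,\pi_2,\dots$ is *regular* if:

- $\pi_\nu$ can be computed from $\nu$ in time polynomial in its $n+r$;
- for some constant $C$ and all large $\nu$, the profile $\pi_\nu$ satisfies $\nu\le\log B\le C\nu$;
- $\min\{n,G\}\to\infty$ as $\nu\to\infty$.

The first two conditions exclude artificial sequences. The third excludes the polynomial case found in Section 3.

**Theorem 2.** *Fix a regular sequence. Consider instances of (1) with $\mathbb X=[0,1]^n$, a profile from this sequence, and optimal value 0 or 1. The task is to find this value.*

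*(a) If $\min\{n,G\}\ge(n+r)^\eta$ for a constant $\eta>0$ and all large $\nu$, then the task is strongly NP-hard.*

*(b) Under ETH, there is an $\epsilon>0$ such that the task cannot be solved in time $B^\epsilon\,\mathrm{poly}(|I|)$, and hence not in time $N^{\epsilon/2}\,\mathrm{poly}(|I|)$.*

*(c) Under SETH, the task cannot be solved in time $N^{1-\epsilon}\,\mathrm{poly}(|I|)$ for any $\epsilon>0$, provided that one of the following holds along the sequence:*

- *(i) $G/n\to0$;*
- *(ii) $\Gamma_1=\dots=\Gamma_r=1$ and $r/n\to\infty$;*
- *(iii) $r=1$ and $\Gamma_1/n\to\gamma\in(0,1)$.*

Since the value is 0 or 1, these bounds apply to approximation within any finite ratio. All inactive constraints in the proof have budget 0, so part (a) gives the following.

**Corollary 1.** *For $\mathbb X=[0,1]^n$, problem (1) is strongly NP-hard and not at all approximable in each of two cases:*

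1. *all $\Gamma_i\in\{0,1\}$, and $\lceil n^\alpha\rceil$ of them equal 1, for any fixed rational $\alpha>0$;*
2. *exactly one budget is nonzero, and it equals $\lfloor\gamma n\rfloor$, for any fixed rational $\gamma\in(0,1)$.*

For $r=\lceil n^\alpha\rceil$ unit budgets with $\alpha\ne1$, parts (i) and (ii) show that under SETH the bound $\binom{n+r-1}{r}$ of Theorem 1 has the optimal exponent.

### 5.1 Encoders

A *$(q,K)$-encoder* for $\pi$ is a system in $n$ variables with integer data. It consists of $r$ constraints (2) with budgets $\Gamma_1,\dots,\Gamma_r$, together with linear constraints. The latter include $1\le x_j\le U$ for all $j$, and $w=1$ and $t\le2$ for two designated variables $w,t$. The encoder also lists affine functions $\ell_{\beta s}$ with integer coefficients, for *blocks* $\beta\in[q]$ and *states* $s\in[K]$, such that:

- **(E1)** At each feasible point, every block $\beta$ has a state $s$ with $\ell_{\beta s}=0$.
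- **(E2)** For all $s_1,\dots,s_q\in[K]$ and each $t\in\{1,2\}$, there is a feasible point with this $t$ at which $\ell_{\beta s_\beta}=0$ and $\ell_{\beta s}\ge1$ for all $\beta$ and all $s\ne s_\beta$.

The *capacity* of the encoder is $q\lfloor\log K\rfloor$.

**Lemma 2.** *Fix $k$. From an encoder for $\pi$ and a $k$-CNF formula whose number of variables is at most the capacity, one can build in polynomial time an instance of (1) with profile $\pi$ and $\mathbb X=[0,1]^n$. Its optimal value is 1 if the formula is satisfiable, and 0 otherwise.*

*Proof.* Give each block at most $\lfloor\log K\rfloor$ Boolean variables, and map its states onto their truth assignments. A clause involves a set $F$ of at most $k$ blocks. For every tuple $(s_\beta)_{\beta\in F}$ that falsifies the clause, add the constraint

$$\sum_{\beta\in F}\ell_{\beta s_\beta}\ge t-1.\tag{3}$$

The objective is $t-w$, which lies in $[0,1]$. The points from (E2) with $t=1$ are feasible.

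If the formula is satisfiable, take the point from (E2) for a satisfying assignment and $t=2$. Every falsifying tuple differs from the chosen states in some block, so (3) holds.

If it is not satisfiable, take any feasible point and choose states by (E1). They falsify some clause, and (3) yields $t\le1$.

Finally, substitute $\mathbf x=U\mathbf x'$ to move into $[0,1]^n$. $\square$

The next lemma confines a constraint to a chosen set of variables.

**Lemma 3.** *Let $\emptyset\ne J\subseteq[n]$, $0\le p\le|J|$, $p\le\Gamma$ and $|J|-p\le n-\Gamma$. Any deviations $\Delta_j\ge0$, $j\in J$, can be extended to $[n]$ so that on $[1,U]^n$*

$$S_\Gamma(\Delta_jx_j:j\in[n])=S_p(\Delta_jx_j:j\in J).$$

*Proof.* There are at least $\Gamma-p$ indices outside $J$. Give $\Gamma-p$ of them deviation 0, and give the others deviation $U\max_{j\in J}\Delta_j$. The terms of the first kind are at most, and those of the second kind at least, every term indexed by $J$. $\square$

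We now give three encoders. Unused active constraints get all coefficients, deviations and right-hand sides equal to zero. Unused variables are subject only to their bounds.

**Lemma 4.** *Let $L\ge2$. For $i\in[r]$, let $p_i\ge0$ and $1\le h_i\le L-1$ be integers with*

$$p_ih_i\le\Gamma_i,\qquad p_i(L-h_i)\le n-\Gamma_i,\qquad\binom L{h_i}=K.$$

*If $q=\sum_ip_i$ satisfies $qL\le n-2$, then $\pi$ has a $(q,K)$-encoder.*

*Proof.* Assign $p_i$ blocks to constraint $i$. Each has $L$ variables in $[1,2]$ whose sum is required to be $2L-h_i$. So at most $h_i$ variables of such a block equal 1.

By Lemma 3, constraint $i$ can say that the $p_ih_i$ smallest variables in its blocks have sum at most $p_ih_i$. This holds exactly when each of these blocks has $h_i$ ones, in which case its other variables equal 2. The states are the $h_i$-subsets $Z$ of the block, and $\ell_{\beta Z}=\sum_{j\in Z}(x_j-1)$. $\square$

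The second encoder exploits a large number of constraints.

**Lemma 5.** *Let $L,H\ge2$, $qL\le n-2$ and $qL(H-1)\le r$. Then $\pi$ has a $(q,K)$-encoder with $K\ge H^{L-1}/L$. If $L=2$, one can take $K=H$.*

*Proof.* Put $M=(L+6)H^2$ and $v_a=Ma+a^2$ for $a\in[H]$. Each block has $L$ variables in $[v_1,v_H]$. For each such variable $x_j$ and each $a\in[H-1]$, use one active constraint to impose

$$-x_j+\min\{2x_j,\ (v_a+v_{a+1})w\}\le v_a.$$

Lemma 3 allows this with $|J|=2$ and $p=1$. As $w=1$, the constraint says that $x_j\le v_a$ or $x_j\ge v_{a+1}$. Hence each block equals $(v_{a_1},\dots,v_{a_L})$ for some $\mathbf a\in[H]^L$.

Let $R$ be the most frequent coordinate sum in $[H]^L$. The states are the vectors with this sum. There are at least $H^L/(LH)$ of them, and exactly $H$ if $L=2$. For each block, impose

$$MR\le\sum_jx_j\le MR+LH^2.$$

Since $M>LH^2$, this holds exactly when $\mathbf a$ is a state.

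For a state $\boldsymbol\alpha$, define

$$\ell_{\beta\boldsymbol\alpha}=\sum_j(M-2\alpha_j)(x_j-v_{\alpha_j}).$$

Suppose that the block is in state $\mathbf a$, and put $e_j=a_j-\alpha_j$. Then $x_j-v_{\alpha_j}=(M+2\alpha_j)e_j+e_j^2$. Using $\sum_je_j=0$ and $|e_j|\le e_j^2$, we obtain

$$\ell_{\beta\boldsymbol\alpha}=\sum_j\big((M-2\alpha_j)e_j^2-4\alpha_j^2e_j\big)\ge(M-2H-4H^2)\sum_je_j^2.$$

So $\ell_{\beta\boldsymbol\alpha}$ equals 0 if $\mathbf a=\boldsymbol\alpha$, and is at least 1 otherwise. $\square$

The third encoder exploits large budgets.

**Lemma 6.** *Let $K\ge2$, and let $E\subseteq[r]$ satisfy $3q+|E|\le n-2$ and $q(K-1)\le\sum_{i\in E}\min\{g_i,q\}$. Then $\pi$ has a $(q,K)$-encoder.*

*Proof.* List the pairs $(\beta,a)\in[q]\times\{2,4,\dots,2K-2\}$, ordered first by $a$ and then by $\beta$. Cut the list into consecutive segments $A_i$, $i\in E$, with $|A_i|\le\min\{g_i,q\}$. Remove from $E$ the indices with empty segments.

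Within a segment, the blocks $\beta$ are distinct and at most two values of $a$ occur. Let $T_i\le K^4$ be the product of $a(2K-a)$ over these values. For $(\beta,a)\in A_i$, define the positive integer

$$\lambda_{\beta a}=\frac{2KT_i}{a(2K-a)}.$$

Use variables $u_\beta,\bar u_\beta,y_\beta$ for each block, with $u_\beta+\bar u_\beta=2K$, and a variable $z_i$ for each $i\in E$. Take $U=1+2K\sum_{\beta,a}\lambda_{\beta a}$.

For $(\beta,a)\in A_i$, consider the two numbers $T_iu_\beta/a$ and $T_i\bar u_\beta/(2K-a)$. One is at most $T_i$ and the other is at least $T_i$. Their minimum is $T_iu_\beta/a-\lambda_{\beta a}[u_\beta-a]_+$, where $[y]_+=\max\{y,0\}$. Therefore the $|A_i|$ smallest of these $2|A_i|$ numbers have sum

$$\sum_{(\beta,a)\in A_i}\big(T_iu_\beta/a-\lambda_{\beta a}[u_\beta-a]_+\big).$$

By Lemma 3, with suitable nominal coefficients, constraint $i$ can thus express

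$$z_i-1\le\sum_{(\beta,a)\in A_i}\lambda_{\beta a}[u_\beta-a]_+.\tag{4}$$

Define

$$f_\beta(u)=\sum_a\lambda_{\beta a}[u-a]_+,\qquad f_{\beta s}(u)=\sum_{a<2s}\lambda_{\beta a}(u-a)\quad(s\in[K]).$$

Then $f_\beta=\max_sf_{\beta s}$. Put $\ell_{\beta s}=y_\beta-1-f_{\beta s}(u_\beta)$. Add the linear constraints $\ell_{\beta s}\ge0$ for all $\beta,s$, and $\sum_\beta(y_\beta-1)\le\sum_i(z_i-1)$. Together with (4), they give

$$\sum_\beta f_\beta(u_\beta)\le\sum_\beta(y_\beta-1)\le\sum_i(z_i-1)\le\sum_\beta f_\beta(u_\beta).$$

Hence $y_\beta-1=f_\beta(u_\beta)$ for every $\beta$, which proves (E1).

For (E2), set $u_\beta=2s_\beta-1$ and $y_\beta=1+f_\beta(u_\beta)$, and make (4) tight. The piece $f_{\beta s_\beta}$ attains the maximum. Every other piece is smaller by at least 1, because $|u_\beta-a|\ge1$ for all even $a$. $\square$

### 5.2 Proof of Theorem 2

**Proposition 1.** *Every profile with $n\ge10$ has an encoder of capacity at least $(\log B)/70$. Along a regular sequence satisfying (i), (ii) or (iii), for each fixed $\epsilon>0$, all sufficiently late profiles also have encoders of capacity at least $(1-\epsilon)\log N$. These encoders can be built in time polynomial in $n+r$, and their data are polynomially bounded in $n+r$.*

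*Proof.* Write $\kappa=\lfloor\log K\rfloor$.

*Case $G\le n/4$.* Apply Lemma 4 with $L=K=\lfloor n/(2G)\rfloor\ge2$ and $p_i=g_i$. Take $h_i=1$ if $\Gamma_i\le n/2$, and $h_i=L-1$ otherwise. The hypotheses hold because $GL\le n/2$. The capacity is $G\kappa$. Since $n/G<2^{\kappa+2}$,

$$\log B\le G\log\frac{e(n+G)}G\le G\log\frac{4n}G\le G(\kappa+4)\le5G\kappa.$$

By Lemma 1, $\log N\le G(\kappa+5)$. Under (i) we have $\kappa\to\infty$, which proves the second claim for (i).

*Case $G>n/4$.* Put $q=\lfloor n/5\rfloor\ge n/10$ and $r'=\min\{r,q\}$. We have three options.

- Lemma 4, with $L=2$ and any $p_i\le g_i$ summing to $q$, gives a $(q,2)$-encoder.
- Lemma 5, with $L=2$, gives $K_1=1+\lfloor r/(2q)\rfloor\ge r/(2r')$ states, provided that $K_1\ge2$.
- Let $E$ consist of $r'$ constraints with the largest $g_i$. Since $q\ge g_i/5$, we have $\sum_{i\in E}\min\{g_i,q\}\ge Gr'/(5r)$. So Lemma 6 gives $K_2=1+\lfloor Gr'/(5qr)\rfloor\ge Gr'/(nr)$ states, provided that $K_2\ge2$.

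Thus there is a $(q,K)$-encoder with $K=\max\{2,K_1,K_2\}$, and $K^2\ge K_1K_2\ge G/(2n)$. Consequently,

$$\log B\le n\log\big(e(1+G/n)\big)\le n\log(8K^2)\le n(2\kappa+5)\le70q\kappa.$$

*Regime (ii).* Apply Lemma 5 with a constant $L>1/\epsilon$, $L\ge2$, and with $q=\lfloor(n-2)/L\rfloor$ and $H=1+\lfloor r/n\rfloor$. The capacity is at least $(1-1/L-o(1))\,n\log H$. On the other hand,

$$\log N\le n\log\big(e(1+r/n)\big)=(1+o(1))\,n\log H.$$

*Regime (iii).* Apply Lemma 4 with a large constant $L$, with $h=\lfloor\gamma L\rfloor$, and with

$$q=\left\lfloor\min\left\{\frac{\Gamma_1}h,\frac{n-\Gamma_1}{L-h}\right\}\right\rfloor-1.$$

Then $qL\le n-L$. The capacity divided by $n$ tends to

$$\min\left\{\frac\gamma h,\frac{1-\gamma}{L-h}\right\}\left\lfloor\log\binom Lh\right\rfloor.$$

As $L\to\infty$, this tends to the binary entropy of $\gamma$, which is also the limit of $(\log N)/n$.

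In every construction, either $L$ is constant or $L=K\le n$. Moreover, $H\le r+1$ in Lemma 5, and $K\le r+1$ in Lemma 6. The bounds on time and data follow. $\square$

*Proof of Theorem 2.* We have $r\le G$, and $B\ge((n+G)/j)^j$ for every integer $1\le j\le\min\{n,G\}$. So along a regular sequence, every fixed polynomial in $n+r$ is $B^{o(1)}$.

We assume that formulas have no repeated clauses. The capacities above are polynomial in $n+r$. Hence, for fixed $k$, the instances produced by Lemma 2 and Proposition 1 have size and data polynomial in $n+r$.

Given a 3-CNF formula with $\nu$ variables, apply Lemma 2 to $\pi_{70\nu}$. For this profile,

$$\min\{n,G\}\le\log B\le70C\nu.$$

Under the assumption of (a), $n+r$ is therefore polynomial in $\nu$, which proves (a). An algorithm with running time $B^\epsilon\,\mathrm{poly}(|I|)$ would decide the formula in time $2^{70C\epsilon\nu+o(\nu)}$. For small $\epsilon$ this contradicts ETH, which proves (b).

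For (c), suppose that there is an $N^{1-\epsilon}\,\mathrm{poly}(|I|)$-time algorithm with $0<\epsilon<1$. Given a $k$-CNF formula with $\nu$ variables, use the profile $\pi_{\lfloor\nu/(2C)\rfloor}$. Then $\log N\le2\log B\le\nu$. Put

$$\nu'=\left\lceil\max\left\{(1-\epsilon/2)\log N,\ \frac{\log B}{70}\right\}\right\rceil,$$

so that $\nu/(140C)-1\le\nu'\le\nu$. Proposition 1 provides an encoder of capacity at least $\nu'$.

Try all assignments of $\nu-\nu'$ variables, and decide each remaining formula by Lemma 2. Since $1-\epsilon\le(1-\epsilon/2)^2$, we have $N^{1-\epsilon}\le2^{(1-\epsilon/2)\nu'}$. The total time is at most

$$2^{\nu-\epsilon\nu'/2+o(\nu)}\le2^{(1-\epsilon/(280C))\nu+o(\nu)}.$$

The constant $\epsilon/(280C)$ does not depend on $k$, contradicting SETH. $\square$

### 5.3 Problems with Nonnegative Data

The reductions above use coefficients of both signs. For nonnegative data, approximation is possible, and the best ratio can be found exactly.

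We use the following theorem of Guruswami and Lee [9]. For all integers $Q,k\ge2$ and every $\eta>0$, it is NP-hard to distinguish between two cases for a $Qk$-uniform hypergraph:

- **(Yes)** The vertices can be $k$-colored so that every hyperedge has at least $Q-1$ vertices of each color.
- **(No)** Every set containing at least an $\eta$ fraction of the vertices contains a hyperedge.

**Theorem 3.** *Fix rationals $\gamma\in(0,1)$ and $\sigma>0$, and let $\rho=1-\gamma\sigma/(1+\sigma)$. Consider (1) with $\mathbb X=[0,1]^n$, nonnegative data, $\Gamma_i\le\gamma n$ and $\Delta_{ij}\le\sigma\hat a_{ij}$. A solution of value at least $\rho\cdot\mathrm{OPT}$ can be found in polynomial time. For every $\epsilon>0$, it is NP-hard to guarantee $(\rho+\epsilon)\cdot\mathrm{OPT}$, even if only one budget is nonzero.*

*Proof.* Let $\mathbf x^*$ solve the nominal problem, so that $\mathbf c^T\mathbf x^*\ge\mathrm{OPT}$. Let $J$ consist of $\lfloor\gamma n\rfloor$ indices with the smallest $c_jx_j^*$. Divide $x_j^*$ by $1+\sigma$ for $j\in J$, and spend every budget inside $J$. The resulting solution is feasible and has value at least $\rho\,\mathbf c^T\mathbf x^*$.

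For the lower bound, write $\theta=1-\gamma=p/k$ with integers $0<p<k$. Replace the given hypergraph by $k$ disjoint copies of it, and let $n$ be the resulting number of vertices. This preserves the No case. In the Yes case, shifting the colors cyclically between the copies makes all color classes equal in size. Maximize $\sum_jx_j$ over $[0,1]^n$ subject to

$$\sum_{j\in e}x_j\le Qp+k\quad\text{for each hyperedge }e,\qquad\sum_jx_j+S_{\gamma n}(\sigma x_j:j\in[n])\le\theta n.$$

In the Yes case, take the indicator vector of $p$ color classes. It has $\gamma n$ zeros, and it has at most $Qk-(k-p)(Q-1)\le Qp+k$ ones in each hyperedge. So it is feasible, with value $\theta n$.

In the No case, let $\mathbf x$ be feasible with value $z$. The set $\{j:x_j>\theta+1/Q\}$ contains no hyperedge, so it has fewer than $\eta n$ elements. Hence the sum $A$ of the $\theta n$ largest coordinates is at most $\theta n(\theta+1/Q)+\eta n$. The active constraint reads $z+\sigma(z-A)\le\theta n$. Since $\rho=(1+\sigma\theta)/(1+\sigma)$, we get

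$$z\le\frac{\theta n+\sigma A}{1+\sigma}\le\theta n\left(\rho+\frac1Q+\frac\eta\theta\right).$$

Choose $Q$ and $\eta$ with $1/Q+\eta/\theta<\epsilon$. $\square$

### 5.4 Continuous 0-1 Knapsack Problem

Finally, let $m=1$ and $\mathbb X=[0,1]^n$, with positive $c_j$, $\hat a_j$ and $b$. This is the case left open in [8, Sect. 5.2]. With infinite deviations it becomes the cardinality constrained continuous knapsack problem. That problem is NP-hard [6] and has a fully polynomial time approximation scheme (FPTAS) [1]. The proof below adapts these ideas to finite deviations.

**Theorem 4.** *The continuous knapsack case of (1) admits an FPTAS. It is NP-hard even if $\Gamma=n/2$ and $\Delta_j=2\le\hat a_j$ for all $j$.*

*Proof.* Given positive integers $s_1,\dots,s_n$ with $n$ even, it is NP-complete to decide whether some $n/2$ of them sum to half of the total [7]. Put $\hat a_j=2s_j$, $c_j=\hat a_j+1$, $\Delta_j=2$, $b=\sum_js_j$ and $\Gamma=n/2$. Every feasible $(\mathbf x,\boldsymbol\delta)$ satisfies

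$$\mathbf c^T\mathbf x\le b+\sum_{j:\,\delta_j=0}x_j-\sum_{j:\,\delta_j=1}x_j\le b+n/2.$$

The value $b+n/2$ is attained exactly when $\mathbf x=\mathbf 1-\boldsymbol\delta$ and $\hat{\mathbf a}^T\mathbf x=b$. This is possible if and only if the answer is yes.

For the FPTAS, assume $\Gamma<n$, since otherwise we have a linear program. Then $P=\max_jc_j\min\{1,b/\hat a_j\}$ satisfies $P\le\mathrm{OPT}\le nP$. Some optimal solution is integral outside one index $f$, because fixing $\boldsymbol\delta$ leaves an ordinary continuous knapsack problem. Try all choices of $f$ and $\delta_f$.

For $j\ne f$, allow $x_j=1$ only if $\hat a_j\le b$. In that case $c_j\le P$, and we use the rounded profit $\lfloor nc_j/(\epsilon P)\rfloor\le n/\epsilon$. Run a dynamic program over the choices $(x_j,\delta_j)\in\{0,1\}^2$, $j\ne f$. It computes the least weight $W$ for each rounded profit and each value of $\sum_{j\ne f}\delta_j$.

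Complete every entry with $\sum_{j\ne f}\delta_j=\Gamma-\delta_f$ and $W\le b$ by

$$x_f=\min\left\{1,\frac{b-W}{\hat a_f+\delta_f\Delta_f}\right\},$$

and return the best solution found. The entry with the same rounded profit as the optimal solution leaves at least as much room for $x_f$. It therefore loses at most $\epsilon P\le\epsilon\cdot\mathrm{OPT}$. The running time is polynomial in $|I|$ and $1/\epsilon$. $\square$

## 6 Conclusion

Linear programming under optimistic budgeted uncertainty can be solved with $N$ linear programs. Under ETH, for every regular sequence of budgets, even approximation requires a positive power of $N$. Under SETH this power is 1 in the three regimes of Theorem 2(c).

Outside these regimes, our bounds match only up to a constant factor in the exponent. In particular, we do not know whether the base 4 is optimal for $n$ constraints with unit budgets.
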